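# Attainable power in non-regular semiparametric models with unknown information rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee (2024) derives local power bounds for tests of a $d$-dimensional parameter whose efficient information may be singular, and attains them with the help of a consistent estimator of its rank. This paper shows that such an estimator is necessary. In any locally asymptotically normal i.i.d. model with linear local parameter spaces, a test that comes within a fixed margin of the bounds at every null parameter yields a consistent estimator of the rank, wherever the rank is positive. If two positive ranks cannot be told apart, the power that can be guaranteed at them is at most that in a Gaussian problem with nested alternatives. For a single index model that permits a categorical regressor, with bounded covariates, link derivative and error moments but no smoothness of the design, the nested Gaussian problem describes the attainable power exactly. In that model the bounds are unattainable for $d\ge2$, and the worst-case shortfall of every level $\alpha$ test tends to at least $1-\alpha$ as $d\to\infty$. The same limits on power hold in a partially linear instrumental variables model with analytic densities.

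## 1 Introduction

When the efficient information for a $d$-dimensional parameter is singular, a test can have local power in fewer than $d$ directions, and it should spend its size on those alone. Lee (2024) makes this precise. Where the information has rank $r\ge1$, maximin local power at noncentrality $a$ is at most $\pi_r(a)$, the power of a chi-square test with $r$ degrees of freedom. His C($\alpha$) test reaches this bound if the efficient score, the pseudo-inverse of the information and the rank can all be estimated consistently. The gain from using $r$ rather than $d$ degrees of freedom can be large. At the 5% level, 80% power needs a noncentrality of about 7.8 with one degree of freedom and 16.2 with ten.

Rank is a discontinuous function of a matrix, so a consistent estimate of the information does not deliver it. Lee obtains it by truncating eigenvalues at a level chosen from a known convergence rate for the nuisance estimators. One might hope that another test could reach the same bounds without this step. I show that none can, and determine what is attainable instead. The benchmark is the *nested Gaussian problem*: test $\mu=0$ from one draw of $\mathcal N(\mu,I_d)$, when only the first $r$ coordinates of $\mu$ can be non-zero and $r$ is unknown.

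The first result holds in every locally asymptotically normal i.i.d. model with linear local parameter spaces. For any two positive ranks, either the data can consistently tell them apart, or the power that a test can guarantee at the two ranks is also available in the nested Gaussian problem (Theorem 1). In particular, any test that comes close enough to Lee's bounds everywhere can be turned into a consistent estimator of the rank, wherever it is positive. No form is imposed on the test.

The second result gives a condition under which the nested problem bounds power at all ranks simultaneously (Theorem 2). The condition holds in Lee's running example, the single index model, when a categorical regressor is permitted and no rate is assumed for estimating the design. It also holds in a partially linear instrumental variables (IV) model, within a compact class of analytic densities.

The third result is that the bound is exact in the single index model, under boundedness conditions on the covariates, the link derivative and the error moments (Theorem 3). Every test in the nested problem has a feasible counterpart that is locally regular everywhere and has uniform asymptotic level. The efficient score statistic and the information are consistently estimable throughout this model, so the rank is the only obstruction. Its cost is severe. A test that is efficient at all regular points can guarantee no more than $\pi_d$ at any rank. A test that is efficient at all points of some rank $1\le r<d$ can guarantee no power beyond its level at regular points.

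Three lines of earlier work are related. The first concerns attainment of semiparametric bounds. Choi, Hall and Schick (1996) develop the regular testing theory that Lee extends. Klaassen (1987) shows that efficient estimation requires an estimable influence function, and Theorem 1 is a converse of the same kind for the rank. Ritov and Bickel (1990) give information bounds that cannot be attained. In the single index model below, by contrast, the classical bound is attained at every regular point.

The second concerns singular covariance matrices. Andrews (1987) shows that a consistent matrix estimate has a consistent pseudo-inverse exactly when its rank is consistent. Lütkepohl and Burda (1997), Dufour and Valéry (2016) and Andrews and Guggenberger (2019) construct tests that allow singularity. Those results concern particular statistics, whereas the bounds here apply to all tests.

The third concerns which properties of a distribution can be learned pointwise. The use of Baire category for this purpose goes back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Boeken, Skapinakis, Genin and Mooij (2026) and Sutherland (2026) study pointwise testability of conditional independence, and Canay, Santos and Shaikh (2013) show that completeness cannot be tested uniformly. The question here is how much power, for a different hypothesis, is lost through such a failure.

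## 2 Power guarantees

### 2.1 The local setup

The data $W_1,\dots,W_n$ are i.i.d. from $P_\gamma$ on a measurable space $\mathcal W$, where $\gamma=(\theta,\eta)$ and $\theta\in\mathbb R^d$. The hypothesis is $\mathrm H_0:\theta=\theta_0$, the level $\alpha\in(0,1)$ is fixed, and tests take values in $[0,1]$. Let $\Gamma_0$ be a set of parameters satisfying $\mathrm H_0$. Dependence on $\gamma$ is mostly left implicit. I write $\mathbb G_ng=n^{-1/2}\sum_i(g(W_i)-Pg)$ and $L_2^0(P)$ for the mean-zero elements of $L_2(P)$.

**Assumption 1 (LAN).** *For each $\gamma\in\Gamma_0$ there are a linear space $H=\mathbb R^d\times B$, a linear map $A:H\to L_2^0(P)$ and local perturbations $P_{n,h}$, $h=(\tau,b)\in H$, with $P_{n,0}=P^n$ and*
$$\log\frac{dP_{n,h}}{dP^n}=\mathbb G_nAh-\tfrac12\|Ah\|^2+o_{P^n}(1).$$

Perturbations with $\tau=0$ belong to the null. Define $\dot\ell$ by $\tau'\dot\ell=A(\tau,0)$. The efficient score $\tilde\ell$ is the projection of $\dot\ell$ on $\{A(0,b):b\in B\}^\perp$. The efficient information is $\tilde{\mathcal I}=P\tilde\ell\tilde\ell'$, and its rank is $r(\gamma)$. An *efficient basis* at $\gamma$ is an orthonormal basis $u=(u_1,\dots,u_{r(\gamma)})'$ for the span of the components of $\tilde\ell$.

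**Example 1 (Single index model).** Let $W=(Y,X)$ with $X=(X_1,X_2)\in\mathbb R^{1+d}$ and
$$Y=f(X_1+X_2'\theta)+\epsilon,\qquad \mathbb E[\epsilon|X]=0.$$
Put $V=X_1+X_2'\theta_0$, $\sigma^2(X)=\mathbb E[\epsilon^2|X]$ and $\omega=1/\sigma^2$. Under the conditions of Section 4.1, the efficient score is $\tilde\ell=\epsilon\, w^*(X)$ (Newey and Stoker, 1993), where
$$w^*(X)=\omega(X)f'(V)\big(X_2-\bar X_2(V)\big),\qquad \bar X_2(V)=\frac{\mathbb E[\omega X_2|V]}{\mathbb E[\omega|V]}.\tag{1}$$
The rank is zero if the link is flat. It is deficient if a non-trivial linear combination of $X_2$ is a function of the index.

### 2.2 Guaranteed power

A *profile* is a collection $\beta=(\beta_1,\dots,\beta_d)$ of functions from $(0,\infty)$ to $[0,1]$. The value $\beta_r(a)$ is the power required at rank $r$ and noncentrality $a$. A value of zero imposes no requirement.

**Definition 1.** *A sequence of tests $\phi_n$ guarantees $\beta$ if, at every $\gamma\in\Gamma_0$ and for every $h=(\tau,b)\in H$,*
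$$\limsup_n P_{n,h}\phi_n\le\alpha\ \text{ when }\tau=0,\qquad \liminf_n P_{n,h}\phi_n\ge\beta_{r(\gamma)}(\tau'\tilde{\mathcal I}\tau)\ \text{ when }\tau'\tilde{\mathcal I}\tau>0.$$

Neither local regularity nor uniformity in $\gamma$ or $h$ is required. Lee's bounds (his Theorem 3) form the profile
$$\pi_r(a)=\mathrm P\big(\chi^2_r(a)>c_r\big),$$
where $c_r$ is the $1-\alpha$ quantile of $\chi_r^2$. His efficient score test guarantees $\pi=(\pi_1,\dots,\pi_d)$ when his Assumption 3, which includes consistent rank estimation, holds throughout $\Gamma_0$.

### 2.3 The nested Gaussian problem

Let $Z\sim\mathcal N(0,I_d)$. Let $E_r$ be the span of the first $r$ standard basis vectors $e_1,\dots,e_r$.

**Definition 2.** *A profile $\beta$ is nested if there is a test $\varphi:\mathbb R^d\to[0,1]$ with*
$$\mathbb E\varphi(Z)\le\alpha,\qquad \mathbb E\varphi(Z+\mu)\ge\beta_r(|\mu|^2)\quad\text{for all }r\le d,\ 0\neq\mu\in E_r.\tag{2}$$

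Two numbers measure the distance between $\pi$ and the nested profiles. The first is the smallest worst-case loss of power,
$$\mathcal R_d=\inf_{\beta\text{ nested}}\ \sup_{r,a}\,\big[\pi_r(a)-\beta_r(a)\big].$$
For the second, fix $p\in(\alpha,1)$ and let $a_r$ solve $\pi_r(a_r)=p$. Let $K_d$ be the infimum of those $K$ for which $\beta_r(a)=p\mathbf 1\{a\ge Ka_r\}$ is nested. Since noncentrality is proportional to sample size, $K_d$ is the factor by which the sample must grow to retain power $p$ at every rank.

**Proposition 1.**

1. *If $\beta$ is nested and $\beta_s(a_0)\ge\pi_s(a_0)$ for some $s$ and $a_0>0$, then $\beta_r\le\pi_s$ for $r\le s$ and $\beta_r\le\alpha$ for $r>s$.*
2. *$\mathcal R_d>0$ for $d\ge2$, and $\mathcal R_d\to1-\alpha$ as $d\to\infty$.*
3. *$K_d$ is of exact order $\sqrt{\log\log d}$ as $d\to\infty$.*

These are familiar features of Gaussian testing. In particular, part 3 is the price of adaptation found by Spokoiny (1996). What is new below is that this problem governs semiparametric testing with unknown rank.

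## 3 Power bounds with unknown rank

### 3.1 Rank estimation is necessary

Call ranks $r$ and $s$ *distinguishable* if there are statistics $\hat r_n$ with $P_\gamma^n(\hat r_n=r(\gamma))\to1$ at every $\gamma\in\Gamma_0$ whose rank is $r$ or $s$.

**Theorem 1.** *Suppose that Assumption 1 holds and that some sequence of tests guarantees $\beta$. Let $1\le r<s\le d$. If $r$ and $s$ are not distinguishable, then the profile with components $\beta_r$ and $\beta_s$, and all others zero, is nested.*

The proof uses the test as a black box. From a large sample one can estimate how $\phi_m$, for a much smaller $m$, responds to small tilts of the unknown distribution. This reveals whether some $r$-dimensional space of scores gives it power $\beta_r$. At a point of rank $r$ such a space exists. At a point of rank $s$ its existence would, after a rearrangement, produce a test satisfying (2) for both ranks.

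**Corollary 1.** *For each $a>0$ there is an $\varepsilon>0$, depending only on $(d,\alpha,a)$, with the following property. If Assumption 1 holds and some sequence of tests guarantees a profile with $\beta_r(a)\ge\pi_r(a)-\varepsilon$ for all $r$, then the rank is consistently estimable on $\{\gamma\in\Gamma_0:r(\gamma)\ge1\}$.*

There is a converse. Suppose that $\mathbb G_n\tilde\ell$, $\tilde{\mathcal I}$ and the rank can be estimated with error $o_P(1)$ throughout $\Gamma_0$. Retaining the $\hat r_n$ largest eigenvalues of the information estimate then verifies Lee's Assumption 3. So if the score statistic and the information are estimable and the rank is never zero, $\pi$ can be guaranteed *if and only if* the rank is consistently estimable.

### 3.2 Models with hidden rank

Theorem 1 treats two ranks at a time. To treat all of them together, I formalise the idea that a further direction of information can always be added by an arbitrarily small change in the distribution.

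Let $\Gamma_*\subset\Gamma_0$ carry a topology. A *sheet of order $r$* is a pair $(T,u)$. Here $T\subset\Gamma_*$ is a non-empty Baire space in the relative topology, and $u:\mathcal W\to\mathbb R^r$ is a fixed measurable function that is an efficient basis at every point of a dense $G_\delta$ subset of $T$.

**Assumption 2 (Hidden rank).** *The map $\gamma\mapsto P_\gamma^nF$ is continuous on $\Gamma_*$ for every $n$ and every bounded measurable $F$. There is a family of sheets, including one of order 1, with the following property. If $(T,u)$ is a member of order $r<d$ and $O\subset T$ is non-empty and relatively open, then some member $(T',(u,u_{r+1}))$ of order $r+1$ has $T'\subset T$ and $T'\cap O\neq\emptyset$.*

**Theorem 2.** *Under Assumptions 1 and 2, no two distinct positive ranks are distinguishable, and every profile guaranteed by a sequence of tests is nested.*

### 3.3 Discussion

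**The bounds are pointwise.** Suppose that Theorem 2 applies and $\beta$ is not nested. Then every asymptotically level $\alpha$ test falls short of $\beta$ at one fixed $\gamma$ and one fixed $h$, along a subsequence of sample sizes. The parameter $\gamma$ may depend on the test but does not drift with $n$.

**Known rates.** If $\tilde{\mathcal I}$ can be estimated at any known rate, however slow, eigenvalue truncation estimates its rank. Lee's Assumption 8 supplies such a rate in the single index model. The results here therefore do not contradict his. They show that this assumption cannot simply be dropped.

**Lee's IV example.** In his linear IV model with a nonparametric first stage, no rate is needed to learn the rank. Let $Q$ be the instruments and $\tilde X$ the residual of the endogenous regressors on the included exogenous ones. The kernel of the efficient information is $\{\tau:\mathbb E[\tau'\tilde X|Q]=0\}$. This is also the kernel of $\int G(q)G(q)'\,dN(q)$, where $G(q)=\mathbb E[\tilde X\mathbf 1\{Q\le q\}]$ and $N$ is the standard normal law. That matrix is $\sqrt n$-estimable under his moment conditions.

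## 4 Examples

Both examples have a nuisance function $f$ and a joint density $\zeta$ for $\epsilon$ and the covariates, restricted by $\mathbb E[\epsilon|Q]=0$. In the first, $Q=X$. As in Lee (2024), $P_{n,h}$ is the law of the sample at
$$\big(\theta_0+\tau/\sqrt n,\ \ f+b_1/\sqrt n,\ \ \zeta\,(1+b_2/\sqrt n)\big).$$
Here $b_1\in C_b^1$, the space of bounded functions with bounded continuous derivative. The function $b_2$ ranges over the space $B_2$ of bounded functions that are continuously differentiable in $\epsilon$ with bounded derivative and satisfy $\mathbb Eb_2=0$ and $\mathbb E[\epsilon b_2|Q]=0$.

### 4.1 Single index model

Return to Example 1. Let $\zeta$ be a density with respect to Lebesgue measure in $(\epsilon,X_1)$ and a fixed $\sigma$-finite measure in $X_2$. The latter has atoms at $0,e_1,\dots,e_d$, so that $X_2$ may be the vector of dummies for a categorical regressor.

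**Assumption 3.** *For a known $M\ge2$, $\Gamma_0$ is the set of all $(\theta_0,f,\zeta)$ such that:*

1. *$f\in C_b^1$ and $|f'|\le M$;*
2. *$|V|\le M$, $|X_2|\le M$ and $\mathbb E[XX']$ is non-singular;*
3. *$\mathbb E[\epsilon|X]=0$, $\sigma^2(X)\ge1/M$ and $\mathbb E[\epsilon^4|X]\le M^2$;*
4. *the error score $\rho=-\partial_\epsilon\log\zeta$ satisfies $\mathbb E[\epsilon\rho|X]=1$, and Assumption 1 holds with $Ah=\rho\,[f'(V)X_2'\tau+b_1(V)]+b_2$.*

Part 4 repeats conditions used by Lee. No smoothness is imposed on the distribution of $X$ or on $\sigma^2$, and flat links are allowed.

**A feasible test.** Fix a test $\varphi$ on $\mathbb R^d$. Use the first $n_0=\lfloor\sqrt n\rfloor$ observations to form estimators $\hat f'$ and $\hat\omega$, with values in $[-M,M]$ and $[1/M,M]$, that are consistent in $L_2(P)$ at every $\gamma\in\Gamma_0$. Such estimators are constructed in the Appendix. All sums and averages below run over $i>n_0$.

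Divide $[-M,M]$ into $\lceil n^{2/3}\rceil$ bins of equal length and assign observation $i$ to the bin containing $V_i$. Let $\hat\Pi$ replace each entry of an array by its $\hat\omega$-weighted bin average, and let $\bar Y_i$ be the unweighted bin average of $Y$. Put $x_i=\hat f'(V_i)X_{2i}$ and
$$w_i=\hat\omega(X_i)\big(x_i-(\hat\Pi x)_i\big).$$
The weights sum to zero within each bin. This removes the link, in the manner of differencing (Yatchew, 1997).

Let $\xi,\xi^*\in\mathbb R^d$ and $\Xi\in\mathbb R^{d\times d}$ have independent standard normal entries, independent of the data. With $\kappa=1/\log n$, define
$$\hat g=\frac1{\sqrt n}\sum_iw_iY_i+\kappa\xi,\qquad \hat\Sigma=\frac1n\sum_iw_iw_i'(Y_i-\bar Y_i)^2+\kappa^2I_d.$$
Adding noise to remove a singularity is a device of Lütkepohl and Burda (1997). Let $\hat C$ be the lower triangular Cholesky factor of $\Xi\hat\Sigma\Xi'$. The test is
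$$\psi_n=\mathbb E\big[\varphi(\hat C^{-1}\Xi\hat g+\kappa\xi^*)\,\big|\,W_1,\dots,W_n\big].\tag{3}$$
Whatever the rank $r$, the random triangular standardisation moves the signal into the first $r$ coordinates without estimating $r$.

**Theorem 3.** *Suppose that Assumption 3 holds.*

1. *A profile is guaranteed by some sequence of tests if and only if it is nested.*
2. *If $\varphi$ satisfies (2), then $\psi_n$ guarantees $\beta$. It is locally regular at every $\gamma\in\Gamma_0$, in that $\lim_nP_{n,(\tau,b)}\psi_n$ exists and does not depend on $b$. Moreover $\limsup_n\sup_{\gamma\in\Gamma_0}P_\gamma^n\psi_n\le\alpha$.*
3. *At every $\gamma\in\Gamma_0$, $\hat g-\mathbb G_n\tilde\ell\to0$ and $\hat\Sigma\to\tilde{\mathcal I}$ in probability.*

The necessity in part 1 is proved by verifying Assumption 2, using only Gaussian errors, a uniform index and a link that is linear on its support. Together with the sufficiency, this shows that the conclusions of Theorems 1 and 2 about profiles cannot be strengthened. Proposition 1 gives the following consequences.

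**Corollary 2.** *Suppose that Assumption 3 holds and $d\ge2$.*

1. *No sequence of tests guarantees $\pi$. The smallest worst-case shortfall from $\pi$ is exactly $\mathcal R_d$.*
2. *If a guaranteed profile has $\beta_d=\pi_d$, then $\beta_r\le\pi_d$ for every $r$. The test (3) with $\varphi(z)=\mathbf 1\{|z|^2>c_d\}$ achieves equality for every $r$.*
3. *If a guaranteed profile has $\beta_r=\pi_r$ for some $r<d$, then $\beta_s\le\alpha$ for every $s>r$.*

### 4.2 Partially linear IV model

The rank in Section 4.1 is hidden by rough designs. In the next model it is hidden even among analytic ones. Let
$$Y=X'\theta+f(S)+\epsilon,\qquad\mathbb E[\epsilon|Q]=0,$$
with $X\in\mathbb R^d$ and $S,Q\in[0,1]$. Put $\mathsf c_j(x)=\sqrt2\cos(j\pi x)$. For a sequence $\lambda$ with $|\lambda_j|\le8^{-j}$, define a null parameter $\gamma_\lambda$ as follows. The pair $(S,Q)$ has density $1+\sum_{j\ge1}\lambda_j\mathsf c_j(s)\mathsf c_j(q)$, the function $f$ is zero, and
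$$X_k=\sum_{j\ge1:\ j\equiv k\ (\mathrm{mod}\ d)}8^{-j}\mathsf c_j(Q)+\upsilon_k,$$
where $(\epsilon,\upsilon)$ is standard normal and independent of $(S,Q)$.

**Proposition 2.** *Assumptions 1 and 2 hold on $\Gamma_*=\{\gamma_\lambda\}$. Hence, in any model satisfying Assumption 1 whose null set contains these points, with the perturbations above, every guaranteed profile is nested.*

No attainment result is claimed for this model.

## 5 Conclusion

In locally asymptotically normal i.i.d. models with linear local parameter spaces, the power bounds for rank deficient information can be reached everywhere only if the positive ranks can be learned. Where two of them cannot be told apart, a test faces the trade-off of the nested Gaussian problem. In the single index model of Assumption 3 that trade-off is the entire cost of dropping rate conditions. Local regularity, uniform asymptotic level and efficiency at regular points can all be retained, but the reduction in degrees of freedom cannot be retained with them.

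## Appendix A: Proofs of the main results

Write $L_\mu(z)=\exp(\mu'z-|\mu|^2/2)$. Let $\bar L_a(z)$ be its average over the sphere $|\mu|^2=a$, in the dimension of $z$. For $a>0$ this is a strictly increasing function of $|z|$.

Tests on $\mathbb R^d$ form a weak\* compact set on which $\varphi\mapsto\mathbb E\varphi(Z+\mu)$ is continuous (Lehmann and Romano, 2005, Theorem A.5.1). So a family of lower bounds on power can be met at level $\alpha$ whenever each finite subfamily can be met up to an arbitrarily small error. I refer to this as *compactness*.

### A.1 The nested Gaussian problem

**Proof of Proposition 1.** For part 1, let $\varphi$ satisfy (2) and let $Z_{1:s}$ be the first $s$ coordinates of $Z$. Averaging over a sphere gives $\mathbb E[\varphi(Z)\bar L_{a_0}(Z_{1:s})]\ge\pi_s(a_0)$. By uniqueness in the Neyman–Pearson lemma, $\varphi(z)=\mathbf 1\{|z_{1:s}|^2>c_s\}$ almost everywhere. This test has power $\pi_s(|\mu|^2)$ on $E_s$ and power $\alpha$ at multiples of $e_r$ for $r>s$. This proves part 1, and compactness then gives $\mathcal R_d>0$ for $d\ge2$.

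Let $J=\lfloor\log_2d\rfloor\ge2$ and $x=(\frac12\log J)^{1/2}$. For $1\le j\le J$, consider the prior that gives coordinates $2^{j-1}+1,\dots,2^j$ of $\mu$ independent symmetric values $\pm t_j$ and sets the others to zero, with $|\mu|^2=x2^{j/2}$. The $J$ resulting likelihood ratios are independent under $\mu=0$. They have mean one and second moment
$$\cosh(t_j^2)^{2^{j-1}}\le\exp(2^{j-2}t_j^4)=e^{x^2}.$$
Their average therefore has variance at most $J^{-1/2}$, so every nested profile satisfies
$$\min_{r\le d}\beta_r(x\sqrt r)\le\alpha+J^{-1/4}.\tag{4}$$
By Chebyshev's inequality, $c_r\le r+\sqrt{2r/\alpha}$ and $\inf_r\pi_r(x\sqrt r)\to1$ as $x\to\infty$. Hence $\liminf_d\mathcal R_d\ge1-\alpha$. The constant test gives $\mathcal R_d\le1-\alpha$.

By the central limit theorem, $a_r/\sqrt r$ has a positive finite limit. So (4) gives the lower bound in part 3. For the upper bound, let $s_j=\min(2^j,d)$ and $y_j=\log(2(j+1)^2/\alpha)$ for $0\le j\le\lceil\log_2d\rceil$. Reject if, for some $j$,
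$$|Z_{1:s_j}|^2>s_j+2\sqrt{s_jy_j}+2y_j.$$
Each event has null probability at most $e^{-y_j}$ (Laurent and Massart, 2000, Lemma 1), so the level is at most $\alpha$. For $\mu\in E_r$, choose $s_j\in[r,2r]$. Since $y_j\le Cs_j$ and $y_j\le C\log\log d$ for large $d$, Chebyshev's inequality gives power at least $p$ whenever $|\mu|^2\ge C'\sqrt{r\log\log d}$. ∎

### A.2 Three lemmas

**Lemma 1.** *Suppose that Assumption 1 holds and $\phi_n$ guarantees $\beta$. Let $u$ be an efficient basis at a point of rank $r\ge1$. If $(\phi_n,\mathbb G_nu)\rightsquigarrow(\Phi,Z)$ under $P^n$ along a subsequence, then $\mathbb E\Phi\le\alpha$ and $\mathbb E[\Phi L_\mu(Z)]\ge\beta_r(|\mu|^2)$ for all $0\ne\mu\in\mathbb R^r$.*

**Proof.** The first claim is the level condition at $h=0$. For the second, choose $\tau$ with $\tau'\tilde\ell=\mu'u$, so that $\tau'\tilde{\mathcal I}\tau=|\mu|^2$. Since $B$ is linear, for any $\delta>0$ there is a $b$ such that $g=A(\tau,b)$ satisfies $\|g-\mu'u\|\le\delta$.

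Along a further subsequence, $(\phi_n,\mathbb G_nu,\mathbb G_ng)\rightsquigarrow(\Phi,Z,\Delta)$ with $(Z,\Delta)$ Gaussian. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives
$$\mathbb E\big[\Phi e^{\Delta-\|g\|^2/2}\big]=\lim P_{n,(\tau,b)}\phi_n\ge\beta_r(|\mu|^2).$$
The densities $e^{\Delta-\|g\|^2/2}$ and $L_\mu(Z)$ have Kullback–Leibler divergence at most $\delta^2/2$. By Pinsker's inequality their $L_1$ distance is at most $\delta$. Let $\delta\to0$. ∎

The next lemma says that, among all relative positions of two subspaces, nesting is the most favourable for a test.

**Lemma 2.** *Let $r<s$. Let $U\in\mathbb R^r$ and $Z\in\mathbb R^s$ be jointly Gaussian and each standard normal, and let $\Phi$ be a $[0,1]$-valued random variable on the same space. There is a test $\varphi$ on $\mathbb R^s$ with $\mathbb E\varphi(Z)=\mathbb E\Phi$ and*
$$\mathbb E\varphi(Z+\mu)\ge\mathbb E[\Phi\bar L_{|\mu|^2}(U)]\quad\text{for }\mu\in\mathbb R^r\times\{0\},$$
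$$\mathbb E\varphi(Z+\mu)\ge\inf_{|\nu|=|\mu|}\mathbb E[\Phi L_\nu(Z)]\quad\text{for }\mu\in\mathbb R^s.$$

**Proof.** The claims are unaffected by rotating $Z$. Since $\operatorname{Cov}(Z,U)$ has rank at most $r$, we may therefore write $Z=(Z_1,Z_2)$ with $Z_2\in\mathbb R^{s-r}$ independent of $(Z_1,U)$. Define $\varphi(z)=\mathbf 1\{|z_1|>t(z_2)\}$, with $t(z_2)\in[0,\infty]$ chosen so that $\mathbb E[\varphi(Z)|Z_2]=\mathbb E[\Phi|Z_2]$.

Given $Z_2$, both $U$ and $Z_1$ are standard normal on $\mathbb R^r$. The Neyman–Pearson lemma, applied conditionally, gives for every $a\ge0$
$$\mathbb E[\varphi(Z)\bar L_a(Z_1)|Z_2]\ge\max\big\{\mathbb E[\Phi\bar L_a(U)|Z_2],\ \mathbb E[\Phi\bar L_a(Z_1)|Z_2]\big\}.$$
Since $\varphi$ is invariant to rotations of $z_1$,
$$\mathbb E\varphi(Z+\mu)=\mathbb E\big[\varphi(Z)\bar L_{|\mu_1|^2}(Z_1)L_{\mu_2}(Z_2)\big].$$
The first term in the maximum gives the first claim. The second term bounds the power below by an average of $\mathbb E[\Phi L_\nu(Z)]$ over vectors with $|\nu|=|\mu|$. ∎

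The third lemma is a version of the fact that dense constraint satisfaction problems can be approximated by sampling (Alon et al., 2003). Its proof combines the energy increment argument of Frieze and Kannan (1999) with randomly generated partitions, as in Ishigami (2006).

**Lemma 3.** *Let $\mathbb U$ be a finite set of labels and $G_1,\dots,G_J$ bounded measurable functions on $\mathcal W^m\times\mathbb U^m$. For a Markov kernel $k$ from $\mathcal W$ to $\mathbb U$, put*
$$\Lambda_j(P,k)=\sum_{\mathbf v\in\mathbb U^m}\int G_j(\mathbf w,\mathbf v)\prod_{i=1}^mk(v_i|w_i)\,dP^m(\mathbf w),\qquad\Psi(P)=\sup_k\min_j\Lambda_j(P,k).$$
*For each $\delta>0$ there are an $N$ and a statistic $\hat\Psi$ of $N$ observations such that $P^N(|\hat\Psi-\Psi(P)|>\delta)\le\delta$ for every probability measure $P$.*

**Proof.** By uniform approximation and scaling, assume that each $G_j$ takes finitely many values in $[-1,1]$. Let $F_{\mathbf w,i,j,\mathbf v}(\cdot)$ be $G_j(\mathbf w,\mathbf v)$ viewed as a function of the $i$-th entry of $\mathbf w$.

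Split the data into blocks $\mathbf W_1,\mathbf W_2,\dots$ of size $m$. Let $\mathcal F_t$ be the $\sigma$-field on $\mathcal W$ generated by all $F_{\mathbf W_l,i,j,\mathbf v}$ with $l\le t$. Its number of atoms has a bound that depends on neither $P$ nor the data.

Fix $P$ and $k$. Let $k_t(v|\cdot)=\mathbb E_P[k(v|\cdot)|\mathcal F_t]$, taken uniform on null atoms; this is again a kernel. With $\|k\|^2=\sum_v\|k(v|\cdot)\|_{L_2(P)}^2$, orthogonality gives
$$\sum_t\|k_{t+1}-k_t\|^2\le\|k\|^2\le1.\tag{5}$$
Replacing $k$ by $k_t$ one coordinate at a time, $\Lambda_j(P,k)-\Lambda_j(P,k_t)$ equals
$$\sum_{i,\mathbf v}\int\prod_{l<i}k_t(v_l|w_l)\prod_{l>i}k(v_l|w_l)\,\big\langle F_{\mathbf w,i,j,\mathbf v},\,k(v_i|\cdot)-k_t(v_i|\cdot)\big\rangle\,dP^m(\mathbf w).$$
Given the first $t$ blocks, the integral is an expectation over $\mathbf w=\mathbf W_{t+1}$. The function $F$ is then $\mathcal F_{t+1}$-measurable, so $k$ may be replaced by $k_{t+1}$ in the inner product. Hence
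$$\max_j|\Lambda_j(P,k)-\Lambda_j(P,k_t)|\le m|\mathbb U|^m\,\mathbb E\big[\|k_{t+1}-k_t\|\,\big|\,\mathbf W_1,\dots,\mathbf W_t\big].$$
By (5), for any $T$ some $0\le t<T$ has $\mathbb E\|k_{t+1}-k_t\|\le T^{-1/2}$. Let $\Psi_T\le\Psi(P)$ be the supremum restricted to $\mathcal F_T$-measurable kernels. Since $k$ was arbitrary,
$$\mathbb E[\Psi(P)-\Psi_T]\le m|\mathbb U|^mT^{-1/2}.$$

For an $\mathcal F_T$-measurable kernel, $\Lambda_j$ is a linear combination, with coefficients in $[0,1]$, of the integrals of $G_j(\cdot,\mathbf v)$ over products of atoms. There are boundedly many such integrals. Estimate them by averages over $T'$ further blocks, and let $\hat\Psi$ be the resulting plug-in version of $\Psi_T$. By Chebyshev's inequality, $\hat\Psi-\Psi_T\to0$ in probability as $T'\to\infty$, uniformly in $P$. Choose $T$ and then $T'$ large. ∎

### A.3 The general bounds

**Proof of Theorem 1.** Suppose that the two-component profile is not nested. We construct a statistic that distinguishes $r$ from $s$.

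By compactness there are a finite non-empty $\mathcal A\subset(0,\infty)$ and an $\varepsilon>0$ such that no level $\alpha$ test on $\mathbb R^s$ satisfies
$$\begin{aligned}\mathbb E\varphi(Z+\mu)&\ge\beta_s(|\mu|^2)&&\text{for all }\mu\ne0,\\ \mathbb E\varphi(Z+\mu)&\ge\beta_r(|\mu|^2)-3\varepsilon&&\text{for all }\mu\in\mathbb R^r\times\{0\}\text{ with }|\mu|^2\in\mathcal A.\end{aligned}\tag{6}$$
Choose $K$ such that $\mathbb E(\bar L_a(U)-K)_+\le\varepsilon$ for $a\in\mathcal A$ and $U\sim\mathcal N(0,I_r)$.

For each $m$, let $\Psi_m$ be the functional of Lemma 3 with label set $\mathbb U_m=\{v\in m^{-3}\mathbb Z^r:|v|\le m^{1/4}\}$ and the following functions $G_j$:
$$\phi_m(\mathbf w)\,\min\Big\{\bar L_a\Big(m^{-1/2}\sum_iv_i\Big),K\Big\}-\beta_r(a),\qquad a\in\mathcal A,\tag{7}$$
$$\pm m\,v_{1,k},\qquad\pm m\,(v_{1,k}v_{1,l}-\mathbf 1\{k=l\}),\qquad k,l\le r.\tag{8}$$

*At a point of rank $r$, $\liminf_m\Psi_m(P)\ge-\varepsilon$.* Let $u$ be an efficient basis. Centre and standardise $u\mathbf 1\{|u|\le m^{1/5}\}$. The result converges to $u$ in $L_2(P)$ and is bounded by $O(m^{1/5})$. For large $m$, rounding it to the grid gives labels $U_i\in\mathbb U_m$. The expectations in (8) are then $O(m^{-2})$, and $m^{-1/2}\sum_iU_i-\mathbb G_mu\to0$ in probability. By Lemma 1, averaged over spheres, every limit point of an expectation in (7) is at least $-\varepsilon$.

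*At a point of rank $s$, $\Psi_m(P)\le-3\varepsilon$ for all large $m$.* Otherwise, along a subsequence, there are kernels for which all expectations in (7) and (8) exceed $-3\varepsilon$. Their labels $U_i$ have mean $O(1/m)$, have second moment matrix $I_r+O(1/m)$, and are bounded by $m^{1/4}$.

Let $u$ be an efficient basis. Pass to a further subsequence along which $\operatorname{Cov}(U_1,u(W_1))$ converges and
$$\Big(\phi_m,\ m^{-1/2}\sum_iU_i,\ \mathbb G_mu\Big)\rightsquigarrow(\Phi,U,Z).$$
By the Lindeberg–Feller theorem, $U$ and $Z$ are jointly Gaussian and each is standard normal. By (7), $\mathbb E[\Phi\bar L_a(U)]\ge\beta_r(a)-3\varepsilon$ for $a\in\mathcal A$. Lemma 1 gives $\mathbb E\Phi\le\alpha$ and $\mathbb E[\Phi L_\nu(Z)]\ge\beta_s(|\nu|^2)$ for $\nu\ne0$. Lemma 2 now produces a level $\alpha$ test satisfying (6), a contradiction.

Finally, apply Lemma 3 with $\delta=1/m$ to obtain $N_m$ and $\hat\Psi_m$. Choose $m_n\to\infty$ so slowly that $N_{m_n}\le n$ eventually. Set $\hat r_n=r$ if $\hat\Psi_{m_n}>-2\varepsilon$, and $\hat r_n=s$ otherwise. By the two claims, $\hat r_n$ is consistent at both ranks. ∎

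**Proof of Corollary 1.** For $r<s$, no nested profile has $\beta_r(a)\ge\pi_r(a)$ and $\beta_s(a)\ge\pi_s(a)$, by part 1 of Proposition 1. By compactness, this remains true for all pairs when both requirements are lowered by some $\varepsilon>0$. Theorem 1 then makes every pair of positive ranks distinguishable. Estimate the rank by the value that wins all its pairwise comparisons, or by 1 if there is none. ∎

**Proof of Theorem 2.** We use the following form of Baire's theorem. If countably many closed sets cover a dense $G_\delta$ subset of a Baire space, then every non-empty open set has a non-empty open subset contained in one of them.

Suppose that $\hat r_n$ distinguishes $r<s$, and take a sheet of order $r$ from the family. The closed sets
$$\{\gamma:P_\gamma^n(\hat r_n=r)\ge2/3\text{ for all }n\ge N\},\qquad N\in\mathbb N,$$
cover its points of rank $r$. One of them therefore contains a non-empty open subset of the sheet. By repeated use of Assumption 2, that subset contains a point of rank $s$. This is a contradiction.

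Now let $\phi_n$ guarantee $\beta$. Fix $\varepsilon>0$ and finite sets $F_r\subset\mathbb R^r\setminus\{0\}$ for $r\le d$. Choose $K$ such that truncating $L_\mu$ at $K$ lowers its standard normal mean by at most $\varepsilon$ for each $\mu\in\bigcup_rF_r$. For a sheet $(T_r,u_{1:r})$, let $C_{r,N}$ be the set of $\gamma\in\Gamma_*$ such that
$$P_\gamma^n\Big[\phi_n\min\Big\{L_\mu\Big(n^{-1/2}\sum_iu_{1:r}(W_i)\Big),K\Big\}\Big]\ge\beta_r(|\mu|^2)-2\varepsilon\quad\text{for all }n\ge N,\ \mu\in F_r.\tag{9}$$
These sets are closed. By Lemma 1 they cover every point at which $u_{1:r}$ is an efficient basis.

Start with a sheet $T_1$ and choose a non-empty open $O_1\subset T_1$ inside some $C_{1,N_1}$. Given $O_r$ with $r<d$, Assumption 2 supplies a sheet $T_{r+1}\subset T_r$ that meets $O_r$ and whose basis extends $u_{1:r}$. Choose a non-empty $O_{r+1}\subset T_{r+1}\cap O_r$, open in $T_{r+1}$, inside some $C_{r+1,N_{r+1}}$.

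Pick $\gamma\in O_d$ at which $u_{1:d}$ is an efficient basis. At this single point, (9) holds for every $r$ and all large $n$. Let $(\Phi,Z)$ be a weak limit point of $(\phi_n,\mathbb G_nu_{1:d})$ and put $\varphi(z)=\mathbb E[\Phi|Z=z]$. Then $\varphi$ has level $\alpha$, and its power at $(\mu,0)$ is at least $\beta_r(|\mu|^2)-2\varepsilon$ for all $r$ and $\mu\in F_r$. By compactness, $\beta$ is nested. ∎

### A.4 The examples

**Lemma 4.** *In the setting of Section 4, suppose that $\mathbb E[\epsilon^2|Q]$ is bounded away from zero and $\mathbb E[\epsilon^4|Q]$ is bounded. The projection of $F\in L_2^0(P)$ on $B_2^\perp$ is $\epsilon\,\mathbb E[\epsilon F|Q]/\mathbb E[\epsilon^2|Q]$.*

**Proof.** Choose $t\in C_b^1$ with $et(e)\ge0$ everywhere and $t(e)=e$ on a large interval around zero. Then $\mathbb E[\epsilon t(\epsilon)|Q]$ is bounded away from zero. Consider the map
$$b\mapsto b-t(\epsilon)\,\mathbb E[\epsilon b|Q]/\mathbb E[\epsilon t(\epsilon)|Q],$$
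followed by centring. It is continuous on $L_2(P)$ and fixes each element of $\mathcal T=\{b\in L_2^0(P):\mathbb E[\epsilon b|Q]=0\}$. It sends the dense set of bounded functions with bounded continuous $\epsilon$-derivative into $B_2$. So $B_2$ is dense in $\mathcal T$. The stated function is orthogonal to $\mathcal T$ and differs from $F$ by an element of $\mathcal T$. ∎

Under Assumption 3, Lemma 4 projects $Ah$ to $\epsilon\omega[f'(V)X_2'\tau+b_1(V)]$. Minimising the norm over $b_1\in C_b^1$, which is dense in the square integrable functions of $V$, gives (1).

**Proof of Theorem 3.** Step 1 proves the necessity in part 1. Steps 2 to 5 prove parts 2 and 3, and hence the sufficiency.

*Step 1: the rank is hidden.* Fix $f\in C_b^1$ with $|f'|\le1$ and $f(v)=v$ on $[-1,2]$. Let $V$ be uniform on $[0,1]$, and divide $[0,1]$ into intervals $J_1,\dots,J_d$ of equal length. Let $q:[0,1]\to[0,1]$ be measurable with $\int_{J_k}q>0$ for every $k$. Given $V\in J_k$, set $X_2=e_k$ with probability $q(V)$ and $X_2=0$ otherwise. Put $X_1=V-X_2'\theta_0$ and let $\epsilon$ be independent standard normal.

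These parameters belong to $\Gamma_0$. Indeed, $\mathbb E[XX']$ is non-singular because $V$ is continuous and each $e_k$ has positive probability. Also $\rho=\epsilon$. Along each perturbation path the root density is continuously differentiable and the Fisher information is continuous, so LAN follows from Lemma 7.6 and Theorem 7.2 of van der Vaart (1998).

Let $\Gamma_*$ be this set, with the weak $L_2[0,1]$ topology on $q$. It is an open subset of a compact metrisable space, so its closed subsets are Baire spaces. For bounded $F$, $P_q^nF$ is a finite sum of integrals of fixed bounded functions against $\prod_iq_i(v_i)$, where each $q_i$ is $q$ or $1-q$. Tensor products of bounded weakly convergent sequences converge weakly. Hence $q\mapsto P_q^nF$ is continuous.

For intervals $D_k\subset J_k$ of positive length, $k\le r$, define
$$T=\{q\in\Gamma_*:q=\tfrac12\text{ on }D_1\cup\dots\cup D_r\},\qquad u_k=|D_k|^{-1/2}(Y-V)(2X_{2,k}-1)\mathbf 1\{V\in D_k\}.$$
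By (1), $\tilde\ell_k=\epsilon(X_{2,k}-q(V))\mathbf 1\{V\in J_k\}$. So $u_{1:r}$ is an efficient basis at every $q\in T$ that takes only the values 0 and 1 outside $D=\bigcup_kD_k$.

Such $q$ form the zero set of the non-negative, weakly upper semicontinuous function $q\mapsto\int_{D^c}q(1-q)$, which is a $G_\delta$. They are also dense in $T$. To see this, partition each $J_k\setminus D$ into short intervals, and on each replace $q$ by the indicator of a subinterval with the same integral. Thus $(T,u_{1:r})$ is a sheet.

Finally, if $r<d$, resetting any $q\in T$ to $\frac12$ on a short interval $D_{r+1}\subset J_{r+1}$ moves it arbitrarily little. So Assumption 2 holds, and Theorem 2 applies.

*Step 2: preliminary estimators.* Nearest neighbour regression is $L_2$-consistent for every distribution with a square integrable response (Stone, 1977). Apply it to $Y$ and $Y^2$, clip the implied conditional variance to $[1/M,M]$, and invert. This gives a consistent $\hat\omega$.

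For $\hat f'$, use cells of length $t=n_0^{-1/4}$. For $v$ in cell $j$, take the difference between the averages of $Y$ in cells $j+1$ and $j-1$, and divide by the corresponding difference for $V$. Clip the ratio to $[-M,M]$, and use zero if either cell is empty.

Let $v$ be a Lebesgue point at which the density of $V$ is positive. Both cells then have probability of order $t$. Their average errors are $O_P((n_0t)^{-1/2})=o_P(t)$, and the denominator is at least $t$. On both cells, $f(V)=f(v)+f'(v)(V-v)+o(t)$. So $\hat f'(v)\to f'(v)$ in probability, and bounded convergence gives $L_2(P)$-consistency.

*Step 3: the weights.* Write $\|x\|_n^2=n^{-1}\sum_i|x_i|^2$. We show that under $P^n$
$$\|w-w^*\|_n\to0\quad\text{in probability}.\tag{10}$$
The map $\hat\Pi$ is an orthogonal projection in a weighted inner product, so $I-\hat\Pi$ has norm at most $M$ for $\|\cdot\|_n$. With $\tilde x_i=f'(V_i)(X_{2i}-\bar X_2(V_i))$, decompose
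$$x_i=\tilde x_i+f'(V_i)\bar X_2(V_i)+(\hat f'-f')(V_i)X_{2i}.$$
The last term is $o_P(1)$ in $\|\cdot\|_n$ by Step 2. Any bounded measurable function of $V$ can be approximated in $L_2(P)$ by Lipschitz functions, and is therefore within $o_P(1)$, in $\|\cdot\|_n$, of an array that is constant on bins. Thus $I-\hat\Pi$ sends the middle term to $o_P(1)$.

Next, $|(\hat\Pi\tilde x)_i|$ is at most $M$ times the length of the unweighted bin average of $\hat\omega\tilde x$. Replacing $\hat\omega$ by $\omega$ changes these averages by $o_P(1)$ in $\|\cdot\|_n$. Since $\mathbb E[\omega\tilde x|V]=0$, the bin averages of $\omega\tilde x$ have expected squared norm $O(n^{2/3}/n)$. Hence $w=\hat\omega\tilde x+o_P(1)=w^*+o_P(1)$ in $\|\cdot\|_n$, which is (10).

*Step 4: Gaussian approximation.* Consider any sequence of i.i.d. laws with $|V|,|X_2|\le M$ and
$$Y=m_n(X)+\epsilon,\quad\mathbb E[\epsilon|X]=0,\quad\mathbb E[\epsilon^4|X]\le C,\quad|m_n(X)-f_n(V)|\le Cn^{-1/2},$$
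where $f_n$ is $M$-Lipschitz. Let $\sigma_n^2$ be the conditional variance. Fix a non-singular value of $\Xi$ and define
$$\Sigma_n=\frac1n\sum_iw_iw_i'\sigma_n^2(X_i)+\kappa^2I_d,\qquad R_n=C_n^{-1}\Xi,\qquad\mu_n=\frac1{\sqrt n}\sum_iR_nw_i\,m_n(X_i),$$
where $C_n$ is the Cholesky factor of $\Xi\Sigma_n\Xi'$. Then $R_n\Sigma_nR_n'=I_d$, so $\|R_n\|\le1/\kappa$. The weights are bounded and sum to zero in each bin. Therefore
$$n^{-1/2}\sum_iw_if_n(V_i)=O(n^{-1/6}),\tag{11}$$
and $\mu_n=O(1/\kappa)$.

There are $O(n^{2/3})$ bins, so $\|Y-\bar Y-\epsilon\|_n^2=O_P(n^{-1/3})$. The Cauchy–Schwarz and Chebyshev inequalities then give $\hat\Sigma-\Sigma_n=O_P(n^{-1/6})$. The matrix $C_n^{-1}\hat C$ is the Cholesky factor of $R_n\hat\Sigma R_n'=I_d+O_P(\kappa^{-2}n^{-1/6})$, and $R_n\hat g=O_P(1/\kappa)$. It follows that
$$\hat C^{-1}\Xi\hat g=R_n\hat g+O_P(\kappa^{-3}n^{-1/6}).$$

The bounded function $\varphi_\kappa(z)=\mathbb E\varphi(z+\kappa\xi^*)$ has $j$-th derivatives of order $\kappa^{-j}$, uniformly in $z$. The remainder above is therefore negligible. Given the first $n_0$ observations and all covariates,
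$$R_n\hat g-\mu_n=n^{-1/2}\sum_iR_nw_i\epsilon_i+\kappa R_n\xi$$
is a sum of independent centred vectors with total covariance $I_d$. Replace the $\epsilon_i$ one at a time by normal variables with the same variances. By a third order Taylor expansion, this changes the expectation of $\varphi_\kappa$ by $O(\kappa^{-6}n^{-1/2})$ in total. Also, $\mathcal N(\mu,(1+\kappa^2)I_d)$ and $\mathcal N(\mu,I_d)$ merge in total variation, uniformly in $\mu$. So, with $Z$ independent of $\mu_n$,
$$\mathbb E\varphi(\hat C^{-1}\Xi\hat g+\kappa\xi^*)-\mathbb E\varphi(Z+\mu_n)\to0.\tag{12}$$

Along any sequence in $\Gamma_0$, (11) gives $\mu_n\to0$. Integrating (12) over $\Xi$ shows that the rejection probability tends to $\mathbb E\varphi(Z)\le\alpha$, which proves the uniform level. At a fixed $\gamma$, (10) gives $\Sigma_n\to\tilde{\mathcal I}$ in probability. By the conditional Chebyshev inequality it also gives $n^{-1/2}\sum_i(w_i-w_i^*)\epsilon_i\to0$ in probability. With (11) and $n_0=o(n)$, this proves part 3.

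*Step 5: local power.* The laws $P_{n,h}$ satisfy the conditions of Step 4, with $\sigma_n^2=\sigma^2+O(n^{-1/2})$ and
$$m_n(X)=f(V)+n^{-1/2}\big[\sigma^2(X)w^*(X)'\tau+q_h(V)+o(1)\big],\qquad q_h=f'\bar X_2'\tau+b_1.$$
Both remainders are uniform in $X$. By contiguity, (10) continues to hold.

Since $R_n\Sigma_nR_n'=I_d$ and $\sigma_n^2$ is bounded below, $\|R_nw\|_n=O(1)$. By the Cauchy–Schwarz inequality, terms in the bracket that are $o_P(1)$ in $\|\cdot\|_n$ contribute $o_P(1)$ to $\mu_n$. So does $q_h(V)$, because it is within $o_P(1)$ of an array that is constant on bins. Using (10), (11) and $\kappa^2\|R_n\|\le\kappa$,
$$\mu_n=R_n(\Sigma_n-\kappa^2I_d)\tau+o_P(1)=C_n'(\Xi')^{-1}\tau+o_P(1).$$

Let $r=r(\gamma)$. For almost every $\Xi$, the leading $r\times r$ block of $\Xi\tilde{\mathcal I}\Xi'$ is non-singular and its Schur complement is zero. Since $\Sigma_n\to\tilde{\mathcal I}$, the first $r$ columns of $C_n$ converge in probability and the others tend to zero. The limit $C_\infty$ satisfies $C_\infty C_\infty'=\Xi\tilde{\mathcal I}\Xi'$. Hence $\mu_n$ converges in probability to
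$$\mu(\Xi)=C_\infty'(\Xi')^{-1}\tau\in E_r,\qquad|\mu(\Xi)|^2=\tau'\tilde{\mathcal I}\tau,$$
where $E_0=\{0\}$. By (12) and bounded convergence, $P_{n,h}\psi_n\to\mathbb E\varphi(Z+\mu(\Xi))$. This limit does not involve $b$. By (2), it is at most $\alpha$ if $\tau=0$, and at least $\beta_r(\tau'\tilde{\mathcal I}\tau)$ if $\tau'\tilde{\mathcal I}\tau>0$. ∎

**Proof of Proposition 2.** The density of $(S,Q)$ is at least $5/7$ and has uniform marginals. LAN holds as in Step 1 above, with $Ah=\epsilon[X'\tau+b_1(S)]+b_2$. By Lemma 4, the projection of this score on $B_2^\perp$ is $\epsilon\,\mathbb E[X'\tau+b_1(S)|Q]$.

Since $\mathbb E[\mathsf c_j(S)|Q]=\lambda_j\mathsf c_j(Q)$, the closure of $\{\mathbb E[b_1(S)|Q]:b_1\in C_b^1\}$ is spanned by the constants and those $\mathsf c_j(Q)$ with $\lambda_j\ne0$. Therefore
$$\tilde\ell_k=\epsilon\sum_{j\equiv k\ (\mathrm{mod}\ d),\ \lambda_j=0}8^{-j}\mathsf c_j(Q).$$

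Give $\Gamma_*$ the product topology in $\lambda$. It is compact, and $\lambda\mapsto P_{\gamma_\lambda}$ is continuous in total variation. For indices $j_k\equiv k\pmod d$, $k\le r$, let
$$T=\{\lambda:\lambda_{j_1}=\dots=\lambda_{j_r}=0\},\qquad u_k=(Y-X'\theta_0)\,\mathsf c_{j_k}(Q).$$
The points of $T$ at which all other coordinates are non-zero form a dense $G_\delta$, and $u_{1:r}$ is an efficient basis at each of them. So $(T,u_{1:r})$ is a sheet.

A non-empty open subset of $T$ contains a non-empty basic open set, which restricts only finitely many coordinates. If $r<d$, it therefore meets $\{\lambda_j=0\}$ for all large $j\equiv r+1\pmod d$. This verifies Assumption 2, and Theorem 2 completes the proof. ∎
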